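# Interactive Decode-and-Forward and the Capacity of Two Classes of Degraded Simultaneous Relay Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends a common message over one of two relay channels. The relay and the destination know which channel is in force, and the source does not. This paper introduces a Decode-and-Forward (DF) scheme in which the two relays decode by exchanging bin indices, with the source playing the part of the relay that is absent. The scheme achieves capacity in two settings with physically degraded states, neither of which requires one relay to be stronger than the other. The first is any discrete memoryless two-band channel in which each relay transmits on its own band and listens to both. Its capacity has a single-letter expression that can be computed to any accuracy for rational channels, and the converse rests on a new chain rule. The second is any parallel Gaussian channel with scalar bands, where both relays may transmit on every band. In an explicit discrete example, the capacity lies strictly below the cut-set bound, and the scheme reaches it only as the number of rounds tends to infinity.

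## I. Introduction

A relay cooperates coherently with a source by learning part of the source's signal before it is sent. Cover and El Gamal [1] organized this through block Markov coding and proved that DF achieves the capacity of the physically degraded relay channel. Their code is designed for one channel. It fixes which part of the signal is disclosed in advance and over which link.

In the simultaneous relay channel (SRC), one source code must serve two relay channels. Behboodi and Piantanida [2] treated it as a broadcast relay channel (BRC) and showed that one block Markov code can serve a DF relay in one state and a Compress-and-Forward relay in the other. Only one of those relays needs advance knowledge. When both do, their demands compete, because whatever is disclosed to one relay cannot carry fresh information to the other.

An inner bound for two DF relays was given in [3], whose capacity results concern models with a single relay. Compound relay channels were also studied in [4] and [5]. The latter finds the capacity of a degraded class in which the source–relay link is the same in every state. Multi-level DF [6], [7] applies to the BRC, but lets the relays decode in a fixed order. For a single state, parallel relay channels with degraded sub-channels were solved in [8], [9].

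This paper finds the common-message capacity of two classes of degraded SRCs whose relays are not ordered. Besides the two cuts of each state, the capacity contains a fifth term, which couples two relays that never operate together. It is achieved by a conversation between them. The source knows everything that the absent relay would have said, and superimposes it on its own signal.

Several ingredients have precedents. Relays forward bin indices in [1] and [10]. Interactive decoding of a common message over actual conference links appears in [11], [12]. The description of an unlimited interaction by a least function with two concavity properties follows Ma and Ishwar [13]. The chain rule uses the two-letter form of the Csiszár–Körner sum identity [14].

Section II gives the definitions and the discrete results, and Section III proves them. Section IV treats the Gaussian channel and the example.

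## II. Problem Definitions and Main Results

### A. Problem Definition

Logarithms are in base 2, $h$ is the binary entropy function, and $\bar T=3-T$ for $T\in\{1,2\}$. Alphabets are finite except in Section IV-A.

A BRC is a memoryless channel $P_{Y_1Z_1Y_2Z_2|XX_1X_2}$. The source sends $X$, relay $T$ observes $Z_T$ and sends $X_T$, and destination $T$ observes $Y_T$. It is an SRC if the law of $(Y_T,Z_T)$ depends only on $(X,X_T)$. In that case $T$ is called the state.

**Definition 1 (Code and capacity).** A code of length $n$ and rate $R$ maps a uniform message $M\in[1:2^{nR}]$ to $X^n$. It has relay functions $X_{T,i}=f_{T,i}(Z_T^{i-1})$ and decoders $\psi_T(Y_T^n)$. The capacity $C_0$ is the supremum of the rates at which the error probabilities of both decoders can be made to vanish.

**Definition 2 (Degraded two-band SRC).** The source input is $X=(S_1,S_2)$, and the outputs are $Z_T=(Z_{T1},Z_{T2})$ and $Y_T=(Y_{T1},Y_{T2})$. State $T$ has the law

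$$
P(z_{TT}|s_T,x_T)\,P(y_{TT}|z_{TT},x_T)\cdot P(z_{T\bar T}|s_{\bar T})\,P(y_{T\bar T}|z_{T\bar T}).
$$

Thus relay $T$ transmits on band $T$, and all receivers listen to both bands. The eight transition matrices are arbitrary. In particular, a relay may interfere with its own reception on its band.

**Definition 3 (Alternating information).** Let $X\sim p$ be the input of two channels with outputs $Z_1,Z_2$. A *chain* with $L$ layers consists of labels $t_1,\dots,t_L\in\{1,2\}$ and finite random variables $U^L=(U_1,\dots,U_L)$ such that $U^L-X-Z_T$ is Markov for each $T$. Put

$$
F_L(X;Z_1,Z_2)=\sup\sum_{\ell=1}^L I(U_\ell;Z_{t_\ell}|U^{\ell-1}),\qquad F=\sup_LF_L, \tag{1}
$$

where the first supremum is over such chains. The conditional versions $F_L(\cdot|V)$ and $F(\cdot|V)$ are the averages over $v$ of the values given $V=v$. The channels may depend on $v$.

Inserting constant layers makes the labels of any chain alternate. Hence $F(\cdot|V)$ is also approached by chains whose labels do not depend on $V$.

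For fixed channels, write $F(p)$ for the value in (1) and $I_T(p)=I(X;Z_T)$.

**Proposition 1.**

(a) $F$ is the least nonnegative function $\Phi$ on the simplex for which $\Phi-I_1$ and $\Phi-I_2$ are both concave. In particular, $F$ is concave and $\max_TI_T\le F\le H(X)$. If $Z_1$ is less noisy than $Z_2$, then $F=I_1$.

(b) If $p$ and $q$ are at total variation distance $\epsilon$, then $|F(p)-F(q)|\le h(\epsilon)+\epsilon\log|\mathcal X|$.

(c) For a binary input with $p=\Pr\{X=1\}$,

$$
F(p)=\int_0^1\big(\min\{p,t\}-pt\big)\max_T\{-I_T''(t)\}\,dt. \tag{2}
$$

(d) For rational channels, $F$ can be computed uniformly on the simplex to any prescribed accuracy.

### B. Coding Theorem for the Broadcast Relay Channel

**Theorem 1 (Interactive DF).** For every BRC and every distribution $P_VP_{X_1|V}P_{X_2|V}P_{X|VX_1X_2}$,

$$
C_0\ge\min\Big\{\min_TI(XX_1X_2;Y_T),\ \min_TI(XX_{\bar T};Z_T|VX_T),\ F(X;Z_1,Z_2|VX_1X_2)\Big\}. \tag{3}
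$$

**Remark 1.** With $V=X_2$, the last term is redundant even when $F$ is replaced by $F_1$. Then (3) is the multi-level DF rate of [6], [7] with relay 1 decoding first.

### C. Capacity of the Degraded Two-Band SRC

**Theorem 2.** The capacity of every degraded two-band SRC is

$$
C_0=\max_{P_{S_1X_1}P_{S_2X_2}}\min\{D_1,D_2,J_1,J_2,J_{12}\}, \tag{4}
$$

where

$$
\begin{aligned}
D_T&=I(S_TX_T;Y_{TT})+I(S_{\bar T};Y_{T\bar T}),\\
J_T&=I(S_T;Z_{TT}|X_T)+I(S_{\bar T};Z_{T\bar T}),\\
J_{12}&=F(S_1;Z_{11},Z_{21}|X_1)+F(S_2;Z_{12},Z_{22}|X_2).
\end{aligned}
$$

For rational channels, $C_0$ can be computed to any prescribed accuracy.

The terms $D_T$ and $J_T$ are the cuts of [1] for state $T$. The bound by $J_{12}$ comes from the following chain rule.

**Lemma 1.** Let $(X',X'')$ have any joint distribution. Let receiver 1 have the channel $P(z_1'|x')P(z_1''|x'',z_1')$ and receiver 2 the channel $P(z_2'|x')P(z_2''|x'')$. Then

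$$
F_L(X'X'';Z_1'Z_1'',Z_2'Z_2'')\le F_{L+1}(X';Z_1',Z_2')+F_L(X'';Z_1'',Z_2''|Z_1').
$$

The same holds with $F$ in all three places, and with the receivers interchanged.

**Remark 2.** Degradedness is used only to show that each relay can decode whenever its destination can. Without it, (4) is still the capacity under the requirement that the relays decode the message.

## III. Proofs

For a given chain, write $\Delta_\ell[A|B]=I(U_\ell;A|U^{\ell-1}B)$.

### A. Proof of Proposition 1

(a) Let $\Phi$ have the stated properties, and let $p_\ell$ be the posterior law of $X$ given $U^\ell$. Jensen's inequality for $\Phi-I_T$ gives

$$
\Delta_\ell[Z_T]=\mathbb E I_T(p_{\ell-1})-\mathbb E I_T(p_\ell)\le\mathbb E\Phi(p_{\ell-1})-\mathbb E\Phi(p_\ell). \tag{5}
$$

Summing over $\ell$ shows that $F\le\Phi$. One may take $\Phi=H(X)$, since $H(X|Z_T)$ is concave in $p$.

Now let $p=\sum_u\lambda_up_u$. Use the mixing variable as a first layer with label $T$, and continue with nearly optimal chains for the $p_u$. This gives

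$$
F(p)\ge I_T(p)-\sum_u\lambda_uI_T(p_u)+\sum_u\lambda_uF(p_u),
$$

so $F-I_T$ is concave. The single layer $U_1=X$ gives $F\ge I_T$. Finally, $Z_1$ is less noisy than $Z_2$ exactly when $I_1-I_2$ is concave, and then one may take $\Phi=I_1$.

(b) Write $p=(1-\epsilon)c+\epsilon p'$ and $q=(1-\epsilon)c+\epsilon q'$ for distributions $c,p',q'$. Let $Q$ be the binary mixing variable, taken conditionally independent of the chain given $X$. We have $\Delta_\ell[Z_T]\le\Delta_\ell[Q]+\Delta_\ell[Z_T|Q]$ and $\sum_\ell\Delta_\ell[Q]\le h(\epsilon)$. Together with concavity, this gives

$$
0\le F(p)-(1-\epsilon)F(c)\le h(\epsilon)+\epsilon\log|\mathcal X|.
$$

The same bounds hold for $q$.

(c) Let $\Phi$ be the right side of (2). Since $0\le-I_T''\le-h''$, it is continuous and vanishes at $0$ and $1$. Also $\Phi''=\min_TI_T''$, so $F\le\Phi$ by (a). Conversely, (a) gives $F''\le I_T''$ as measures on $(0,1)$ for both $T$. Hence $F-\Phi$ is concave. It is continuous and vanishes at the endpoints, so $F\ge\Phi$.

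(d) By (b), it suffices to treat a rational $p$. Enumerating rational chains approximates $F(p)$ from below. It remains to enumerate upper bounds that approach it.

For rational $\epsilon\in(0,1)$, put $p^\epsilon=(1-\epsilon)p+\epsilon u$ with $u$ uniform, and $I_T^\epsilon(p)=I_T(p^\epsilon)$. Up to an affine term, $I_T^\epsilon$ is the mutual information of a degraded version of channel $T$. Hence $I_T-I_T^\epsilon$ is concave. For a rational polynomial $\Psi$, call

$$
\Phi=\Psi+(I_1-I_1^\epsilon)+(I_2-I_2^\epsilon)
$$

a certificate if both functions $\Psi-I_T^\epsilon$ are concave and $\Phi>0$ at the vertices. Then both $\Phi-I_T$ are concave and $\Phi\ge0$, so $\Phi\ge F$. The Hessians of $\Psi-I_T^\epsilon$ are rational functions, so their sign is decidable by Tarski's theorem on the first-order theory of the reals. Strict positivity at the vertices can be confirmed numerically. Certificates can therefore be enumerated.

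To find one close to $F$, mollify $F$ at a scale much smaller than $\epsilon$ and evaluate it at $p^\epsilon$. Mollification preserves the concavity of $F-I_T$. On the set of points $p^\epsilon$, it changes $I_T$ arbitrarily little in $C^2$. Adding a small multiple of $-\|p\|^2$ thus makes both differences with $I_T^\epsilon$ strongly concave. Approximate the result in $C^2$ by a rational polynomial, and add a small constant to ensure positivity at the vertices. By continuity of $F$ and $I_T$, these certificates approach $F$ as $\epsilon\to0$. ∎

### B. Proof of Theorem 1

Fix $R>0$ below the right side of (3), and put $\Gamma=(V,X_1,X_2)$. Choose a chain given $\Gamma$ whose value exceeds $R$. By appending a layer, assume that $U^L$ determines $X$. Define

$$
a_{T\ell}=I(U_\ell;Z_T|\Gamma U^{\ell-1}),\qquad
\alpha_T=\sum_\ell a_{T\ell}=I(X;Z_T|\Gamma),\qquad
c_T=I(X_{\bar T};Z_T|VX_T).
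$$

Then $R<\sum_\ell\max_Ta_{T\ell}$ and $R<\alpha_T+c_T$ for both $T$.

*Rate Allocation:* We first modify the chain so that there are rates $r_\ell\ge0$ with

$$
\sum_\ell r_\ell=R,\qquad r_\ell\le\max_Ta_{T\ell},\qquad\sum_\ell(r_\ell-a_{T\ell})^+\le c_T\quad(T=1,2). \tag{6}
$$

If $R\le\max_T\alpha_T$, use the single layer $U_1=X$ with $r_1=R$.

Otherwise, append to $V$ an independent bit $Q$ with $\Pr\{Q=1\}=\tau$. Insert a new first layer that equals $X$ when $Q=0$ and is constant when $Q=1$. This leaves $\alpha_T$ and $c_T$ unchanged. The sum of the layerwise maxima becomes

$$
(1-\tau)\max_T\alpha_T+\tau\sum_\ell\max_Ta_{T\ell},
$$

which equals $R$ for some $\tau$. In the new chain, take $r_\ell=\max_Ta_{T\ell}$. The last sum in (6) is then $R-\alpha_T<c_T$.

From now on the notation refers to the modified chain. Let $t_\ell$ be a relay that maximizes $a_{T\ell}$. Call it the leader of layer $\ell$, and call $\bar t_\ell$ the follower. For small $\delta>0$, set

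$$
\rho_\ell=(r_\ell-4\delta)^+,\qquad\kappa_\ell=(r_\ell-a_{\bar t_\ell\ell}-2\delta)^+.
$$

Transmission takes $B+L+1$ blocks of length $n$. Message $m_b=(m_{b,1},\dots,m_{b,L})$ has parts of rates $\rho_1,\dots,\rho_L$. It is fixed and known for $b\notin[1:B]$. An index of rate zero takes a single value and needs no decoding.

*Code Generation:* Do the following independently for each block $b$, with memoryless draws.

1. For each index $w$ of rate $\sum_\ell\rho_\ell$, draw $v^n(w)$ from $P_V$.
2. For each $T$, each $w$, and each index $k_T$ of rate $\sum_{\ell:t_\ell=T}\kappa_\ell$, draw $x_T^n(w,k_T)$ from $P_{X_T|V}$ given $v^n(w)$.
3. For $\ell=1,\dots,L$, draw $u_\ell^n(w,k_1,k_2,m_{b,1},\dots,m_{b,\ell})$ from $P_{U_\ell|\Gamma U^{\ell-1}}$, given the corresponding earlier codewords.
4. For each $\ell$, draw a uniform random binning $\mu_{b,\ell}$ of rate $\kappa_\ell$ for the values of $m_{b,\ell}$.

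*Encoding Part:* The indices used in block $b$ are

$$
w_b=m_{b-L-1},\qquad k_{T,b}=\big(\mu_{b-\ell,\ell}(m_{b-\ell,\ell})\big)_{\ell:\,t_\ell=T},
$$

with fixed bin indices when $b-\ell\le0$. Relay $T$ sends $x_T^n(w_b,k_{T,b})$. The source computes both $k_{1,b}$ and $k_{2,b}$. It sends the sequence $x^n$ determined by the codewords with indices $(w_b,k_{1,b},k_{2,b},m_b)$.

*Decoding Part:* Every decoder looks for the unique candidate that passes a test of the following form. For i.i.d. copies of $(A,Z,G)$, accept $a^n$ if

$$
\sum_{i=1}^n\log\frac{p(z_i|a_i,g_i)}{p(z_i|g_i)}\ge n\big(I(A;Z|G)-\delta\big). \tag{7}
$$

The true sequence passes with probability tending to one. Suppose a competitor is drawn from $P_{A|G}$, independently of $Z^n$ given $G^n$. Its likelihood ratio has mean one, so it passes with probability at most $2^{-n(I(A;Z|G)-\delta)}$.

The relays maintain the following invariant at the start of block $b$:

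- both know $w_{b'},k_{1,b'},k_{2,b'}$ for all $b'<b$;
- both know the first $\ell-1$ parts of $m_{b-\ell}$, for $1\le\ell\le L+1$;
- relay $t_\ell$ also knows $m_{b-\ell,\ell}$, for $1\le\ell\le L$.

It holds for $b=1$, and it allows each relay to encode. At the end of block $b$, the relays take three steps.

1. Relay $T$ decodes $k_{\bar T,b}$ from its output in block $b$, using (7) with $A=X_{\bar T}$ and $G=(V,X_T)$. Competitors have the required law because $X_1$ and $X_2$ are independent given $V$. By (6), this index has rate zero or at most $c_T-2\delta$.
2. For $1\le\ell\le L$, the follower of layer $\ell$ now knows the bin of $m_{b-\ell,\ell}$. It searches that bin, using its output in block $b-\ell$ with $A=U_\ell$ and $G=(\Gamma,U^{\ell-1})$. The binning is independent of the codewords and outputs of that block. Either $\rho_\ell=0$ or $\rho_\ell-\kappa_\ell\le a_{\bar t_\ell\ell}-2\delta$.
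3. For $0\le\ell<L$, both relays now know the first $\ell$ parts of $m_{b-\ell}$. Relay $t_{\ell+1}$ decodes the next part from its output in block $b-\ell$, with $A=U_{\ell+1}$ and $G=(\Gamma,U^\ell)$. This part has rate zero or at most $\max_Ta_{T,\ell+1}-4\delta$.

These steps restore the invariant for block $b+1$.

Each destination decodes backward, for $b=B+L+1,\dots,L+2$. At block $b$ it knows $m_{b-L},\dots,m_b$, and hence $k_{1,b}$ and $k_{2,b}$. It decodes $w_b$ using (7) with $A=(\Gamma,U^L)$ and $G$ constant. A wrong value of $w_b$ gives an independent tuple of codewords. For small $\delta$, the rate of $w_b$ is below $I(XX_1X_2;Y_T)-2\delta$.

To bound the error probability, consider the system in which every node is given the correct earlier indices. It agrees with the actual system up to the first error. In it, the true codewords and outputs of each block are i.i.d., so (7) and the union bound show that each step fails with vanishing probability. There are finitely many steps, and hence a deterministic code with vanishing error exists. Its rate is at least $(R-4L\delta)B/(B+L+1)$. Let $\delta\to0$ and $B\to\infty$. ∎

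### C. Proof of Lemma 1

Take the two receivers to be conditionally independent given the inputs, and fix a chain for $(X',X'')$. Define

$$
\eta_\ell=I(Z_1';Z_2''|U^{\ell-1})-I(Z_1';Z_2''|U^\ell).
$$

The chain rule for mutual information gives two other expressions for this quantity:

$$
\eta_\ell=\Delta_\ell[Z_1']-\Delta_\ell[Z_1'|Z_2'']=\Delta_\ell[Z_2'']-\Delta_\ell[Z_2''|Z_1'].
$$

Expand $\Delta_\ell[Z_1'Z_1'']$ starting with $Z_1'$, and $\Delta_\ell[Z_2'Z_2'']$ starting with $Z_2''$. For either value of $t$, the result is

$$
\Delta_\ell[Z_t'Z_t'']=\eta_\ell+\Delta_\ell[Z_t'|Z_2'']+\Delta_\ell[Z_t''|Z_1'].
$$

The terms $\eta_\ell$ do not depend on the labels, and their sum is at most $I(Z_1';Z_2'')$. Therefore

$$
\sum_\ell\Delta_\ell[Z_{t_\ell}'Z_{t_\ell}'']\le
\Big(I(Z_2'';Z_1')+\sum_\ell\Delta_\ell[Z_{t_\ell}'|Z_2'']\Big)+\sum_\ell\Delta_\ell[Z_{t_\ell}''|Z_1'].
$$

Since $(Z_2'',U^L)-X'-Z_T'$ is Markov, the bracket is the value of the chain $(Z_2'',U_1,\dots,U_L)$ for $X'$, with labels $(1,t_1,\dots,t_L)$. Given $Z_1'$, the relation $U^L-X''-Z_T''$ is Markov. Hence the last sum is at most $F_L(X'';Z_1'',Z_2''|Z_1')$. ∎

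### D. Proof of Theorem 2

*Achievability:* Apply Theorem 1 with $V$ constant and the distribution $P_{S_1X_1}P_{S_2X_2}$. The mutual informations in (3) become $D_T$ and $J_T$. The two bands are independent given $(X_1,X_2)$. Following a chain for $S_1$ by a chain for $S_2$ therefore shows that the last term of (3) is at least $J_{12}$.

*Converse:* Fix a code with vanishing error. The law of $Y_T^n$ given $(M,Z_T^n)$ depends only on $Z_T^n$, because the state is degraded and $X_T^n$ is a function of $Z_T^n$. Fano's inequality gives

$$
nR-o(n)\le I(M;Y_T^n)\le I(M;Z_T^n). \tag{8}
$$

Let $D_T(i)$, $J_T(i)$ and $J_{12}(i)$ be the expressions in (4), evaluated at the laws of $(S_{1,i},X_{1,i})$ and $(S_{2,i},X_{2,i})$. The outputs of the two bands are independent given the current inputs. Dropping conditioning in the output entropies gives

$$
I(M;Y_T^n)\le\sum_i\big[H(Y_{TT,i})+H(Y_{T\bar T,i})-H(Y_{T,i}|X_iX_{T,i})\big]=\sum_iD_T(i).
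$$

Since $X_{T,i}$ is a function of $Z_T^{i-1}$, we also have

$$
I(M;Z_T^n)\le\sum_i\big[H(Z_{TT,i}|X_{T,i})+H(Z_{T\bar T,i})-H(Z_{T,i}|X_iX_{T,i})\big]=\sum_iJ_T(i).
$$

For the fifth bound, list the source letters in the order

$$
S_{1,1},\ S_{2,1},\ S_{1,2},\ S_{2,2},\ \dots,\ S_{1,n},\ S_{2,n}.
$$

With the relay functions fixed, each initial segment of this list is the input of two channels. Their outputs are the observations of the two relays on that segment.

Consider appending the letter $S_{j,i}$. The new output of relay $j$ depends on this letter and on $X_{j,i}$, which is a function of its outputs on the segment. The new output of the other relay depends on the letter alone. Thus Lemma 1 applies with relay $j$ as the distinguished receiver. The alternating information increases by at most

$$
F\big(S_{j,i};Z_{1j,i},Z_{2j,i}\,\big|\,\text{outputs of relay }j\text{ on the segment}\big)
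\le F(S_{j,i};Z_{1j,i},Z_{2j,i}|X_{j,i}).
$$

The inequality holds because $F$ is concave and the channels are fixed once $X_{j,i}$ is given. Summing over the $2n$ letters yields

$$
I(M;Z_1^n)\le F(X^n;Z_1^n,Z_2^n)\le\sum_iJ_{12}(i).
$$

All five expressions are concave in the pair $(P_{S_1X_1},P_{S_2X_2})$. For $J_{12}$, this holds because it is a sum of perspectives of concave functions. Averaging the two laws over $i$ and using (8) proves the converse.

Proposition 1(b) shows that the maximum in (4) is attained and gives an explicit modulus of continuity. A finite grid and Proposition 1(d) then compute it to any accuracy. ∎

## IV. Application Examples

### A. The Parallel Gaussian SRC

There are $m$ real scalar bands, and both relays may use all of them. In state $T$, band $j$ is

$$
Z_{Tj}=\sqrt{s_{Tj}}\,S_j+N_{Tj},\qquad
Y_{Tj}=\sqrt{d_{Tj}/s_{Tj}}\,Z_{Tj}+\sqrt{q_{Tj}}\,X_{Tj}+N'_{Tj}.
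$$

Here $0\le d_{Tj}\le s_{Tj}$ and $q_{Tj}\ge0$, and $0/0$ is read as $0$. Within a state the noises are independent centered Gaussians, with variances $1$ and $1-d_{Tj}/s_{Tj}$, respectively. Each destination thus sees a direct power gain $d_{Tj}$ and unit noise. Each transmitter has total energy at most $n$ over all bands and $n$ uses. Let $\mathcal C(x)=\frac12\log(1+x)$.

**Theorem 3.** For all such gains, $C_0=\max\min\{D_1,D_2,J_1,J_2,J_{12}\}$, where now

$$
\begin{aligned}
D_T&=\sum_j\mathcal C\Big(d_{Tj}p_j+q_{Tj}p_{Tj}+2\sqrt{d_{Tj}q_{Tj}(p_j-\beta_{Tj})p_{Tj}}\Big),\\
J_T&=\sum_j\mathcal C(s_{Tj}\beta_{Tj}),\\
J_{12}&=\sum_j\mathcal C\big(\max\{s_{1j},s_{2j}\}\min\{\beta_{1j},\beta_{2j}\}\big).
\end{aligned}
$$

The maximum is over nonnegative parameters with $\sum_jp_j\le1$, $\sum_jp_{Tj}\le1$ and $\beta_{Tj}\le p_j$.

The parameter $\beta_{Tj}$ is the source power on band $j$ that relay $T$ cannot predict.

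*Achievability:* The proof of Theorem 1 uses only the test (7), which also applies to Gaussian outputs. To meet the energy constraints, reduce all variances slightly and let a transmitter stop before it exceeds its budget. By the law of large numbers, it stops with vanishing probability.

Let $\beta_j^-$ and $\beta_j^+$ be the smaller and the larger of $\beta_{1j},\beta_{2j}$. Write

$$
S_j=O_j+G_j+E_j
$$

with centered Gaussian terms of variances $p_j-\beta_j^+$, $\beta_j^+-\beta_j^-$ and $\beta_j^-$, all mutually independent. Set $V=(O_1,\dots,O_m)$. Assign $G_j$ to a relay with the smaller $\beta_{Tj}$, formally as an extra input coordinate that the channel ignores.

Relay $T$ then holds a component of $S_j$ with variance $p_j-\beta_{Tj}$. Let $X_{Tj}$ be this component scaled to variance $p_{Tj}$. If the component is zero, use an independent Gaussian of that variance instead. The two extended relay inputs are independent given $V$, and the mutual informations in (3) equal $D_T$ and $J_T$.

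Finally, choose the layers $U_j=S_j$. Then $a_{Tj}=\mathcal C(s_{Tj}\beta_j^-)$, so $\sum_j\max_Ta_{Tj}=J_{12}$.

*Converse:* For a given code, let $p_j$ and $p_{Tj}$ be the average expected powers. Put

$$
\hat S_{Tj,i}=\mathbb E[S_{j,i}|Z_T^{i-1}],\qquad
\beta_{Tj}=\frac1n\sum_i\mathbb E(S_{j,i}-\hat S_{Tj,i})^2.
$$

Since $X_{Tj,i}$ is a function of $Z_T^{i-1}$, the Cauchy–Schwarz inequality gives

$$
\frac1n\sum_i\mathbb E[S_{j,i}X_{Tj,i}]
=\frac1n\sum_i\mathbb E[\hat S_{Tj,i}X_{Tj,i}]
\le\sqrt{(p_j-\beta_{Tj})p_{Tj}}.
$$

The Gaussian maximum-entropy bound and Jensen's inequality yield $I(M;Y_T^n)\le nD_T$. Applied to $Z_{Tj,i}-\sqrt{s_{Tj}}\hat S_{Tj,i}$, they yield $I(M;Z_T^n)\le nJ_T$.

For the last bound, couple the two states as in Sato's argument [15]. Use the same message in both. On each band, generate the weaker relay output from the stronger one, $Z_j^+$, by scaling it and adding independent noise. Neither state's law changes. Conditional on the past of both relays, the current weaker outputs carry no further information about $M$ once the stronger ones are known. Hence

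$$
I(M;Z_1^n)\le I(M;Z_1^nZ_2^n)
=\sum_iI(M;Z_{1,i}^+,\dots,Z_{m,i}^+|Z_1^{i-1}Z_2^{i-1}).
$$

The conditioning determines both predictions of $S_{j,i}$. On band $j$, subtract the prediction whose average error is $\beta_j^-$. The same entropy bound shows that the sum is at most $nJ_{12}$. Inequality (8) completes the proof. ∎

**Remark 3 (A possibly absent relay).** The proof of Theorem 1 allows any finite number of destinations. One may therefore add finitely many states that have no relay and whose law is a product over the bands. Each adds the sum of its per-band mutual informations to the minimum in Theorem 2. A Gaussian state with gains $d_j$ adds $\sum_j\mathcal C(d_jp_j)$ in Theorem 3. The converse for these terms is the one given for $D_T$, so the formulas remain exact.

*Numerical example.* Let $m=2$ and $\sigma=8(\sqrt8-1)$. In state 1, take $s=(\sigma,2)$, $d=(0,2)$ and $q=(0,3)$. State 2 has the bands interchanged. By concavity and symmetry, one may take $p_1=p_2=\frac12$. Each relay uses only its band with $q=3$, where it leaves an unpredicted power $\beta$. Then

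$$
D_T=\mathcal C\big(4+2\sqrt{3-6\beta}\big),\qquad
J_T=\mathcal C(\sigma/2)+\mathcal C(2\beta),\qquad
J_{12}=2\,\mathcal C(\sigma\beta).
$$

The optimum is $\beta=\frac18$, where $D_T=J_{12}=1.5$ and $J_T\approx1.69$. Thus $C_0=1.5$ bits. Either state alone would support a higher rate with the same powers, by decreasing $\beta$. The components $E_1,E_2$ give each relay only $\mathcal C(\sigma/8)+\mathcal C(1/4)\approx0.91$ bit. It obtains the rest from the bin indices of the absent relay.

### B. A Channel on Which No Finite Number of Layers Suffices

Fix an integer $r\ge1$. The source sends $S_1=(K,A_1)$ and $S_2=A_2$, where $K\in\{0,1\}^{2r}$ and $A_1,A_2\in\{0,1\}^r$. Both relays observe $A_1$ and $A_2$ without noise.

Each bit of $K$ reaches the relays through an independent copy of the binary skew-symmetric channel [16]. Input $0$ gives relay 1 a zero and relay 2 a fair coin. Input $1$ gives relay 1 a fair coin and relay 2 a one.

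Relay $T$ sends $X_T\in\{0,1\}^r$. Its destination observes $A_T$ if $X_T=A_T$, and an independent uniform string otherwise. This is a degraded two-band SRC. Define

$$
\phi(e)=h(e)+e\log(2^r-1),\qquad
g(f)=\max_{0\le e\le1}\min\{(1-e)r,\ f+2\phi(e)\}.
$$

For $0\le f<r$, the maximum is at the crossing of the two terms in the range where $\phi$ increases. Hence $g$ is strictly increasing on $[0,r)$ and $g(f)<r$ there.

**Theorem 4.** For this channel:

(a) Each state alone has capacity $r$, and the cut-set bound of the BRC is $r$.

(b) The simultaneous capacity is $C_0=g\big(2r\log\frac43\big)<r$.

(c) For every finite $L$, the bound (3) with $F_L$ in place of $F$, optimized over the distribution, is strictly less than $C_0$.

*Proof.* Let $e_T=\Pr\{X_T\ne A_T\}$. Every input distribution satisfies

$$
I(XX_T;Y_T)=H(Y_T)-e_Tr\le(1-e_T)r,\qquad H(A_T|X_T)\le\phi(e_T). \tag{9}
$$

Both bounds are attained when $A_T$ is uniform and $X_T$ is obtained from it through a symmetric channel.

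(a) No rate or cut-set value exceeds $\log|\mathcal Y_T|=r$. Take $K,A_1,A_2$ independent and uniform, with $X_T=A_T$. A cut with no relay on the destination side has value at least $r$. A cut with only relay $T$ on that side has value at least $H(A_{\bar T})=r$. The two outputs of a skew-symmetric channel together form an erasure channel with erasure probability $\frac12$. Hence a cut with both relays on that side has value $2r\cdot\frac12=r$. The single-state claim follows from the same distribution and [1].

(b) For one skew-symmetric channel, $I_1(p)=h(p/2)-p$ and $I_2(p)=I_1(1-p)$. Thus

$$
-I_1''(t)=\frac{1}{t(2-t)\ln2},\qquad-I_2''(t)=\frac{1}{(1-t^2)\ln2}.
$$

The first is larger exactly when $t<\frac12$. By (2), $F$ is symmetric and strictly concave, with maximum

$$
F(\tfrac12)=\frac1{\ln2}\int_0^{1/2}\frac{dt}{2-t}=\log\frac43.
$$

By Lemma 1, the maximum for $2r$ copies is at most $2r\log\frac43$. Concatenating chains shows that uniform $K$ attains it.

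Now let $A$ be any input component that both relays observe without noise, and let $Z_T'$ be the rest of the output of relay $T$. Then

$$
\sum_\ell\Delta_\ell[AZ'_{t_\ell}]\le H(A)+\sum_\ell\Delta_\ell[Z'_{t_\ell}|A]. \tag{10}
$$

Applying (10) conditionally on the relay inputs and using (9) gives $J_{12}\le2r\log\frac43+\phi(e_1)+\phi(e_2)$. Equality holds for the symmetric distributions above with $K$ uniform and independent. For those distributions, $J_T\ge r$. By concavity of $\phi$, one may take $e_1=e_2$, and Theorem 2 gives the formula.

(c) Let $f_L=\sup_pF_L(p)$ for one skew-symmetric channel. We first show that $f_L<\log\frac43$. For fixed labels, the supremum in (1) obeys

$$
G_{t_1\dots t_L}=I_{t_1}+\operatorname{conc}\big(G_{t_2\dots t_L}-I_{t_1}\big),\qquad G_\emptyset=0,
$$

where $\operatorname{conc}$ denotes the upper concave envelope. On $[0,1]$, the envelope of a continuous function is continuous and is attained by two-point mixtures. Thus some $p$ and some chain attain $f_L$.

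If $p\ne\frac12$, then $f_L\le F(p)<\log\frac43$. If $p=\frac12$, consider the first layer that changes the posterior. It splits $\frac12$ into values on both sides of $\frac12$. The function $F-I_1$ is strictly concave to the right of $\frac12$, and $F-I_2$ is strictly concave to the left. So (5) with $\Phi=F$ is strict at this layer, whatever its label. Again $f_L<\log\frac43$.

By Lemma 1, $F_L\le2rf_{L+2r}$ for $2r$ copies and any input law. Apply (10) with $A=(A_1,A_2)$, conditionally on $(V,X_1,X_2)$. Together with (9), this bounds the $L$-layer version of (3) by $g(2rf_{L+2r})$, which is less than $C_0$. ∎

For $0\le c<1$, we have $g(cr)/r\to(2+c)/3$ as $r\to\infty$. Hence $C_0/r$ tends to about $0.943$, and the gap to the cut-set bound grows without limit. Each marginal of the skew-symmetric channel has capacity $\log\frac54$. By Remark 1 and (10), DF in a fixed order therefore achieves at most $g(2r\log\frac54)$, which is asymptotically about $0.881\,r$.

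## V. Summary and Discussions

The common-message capacity of the two-state SRC was determined for degraded two-band discrete channels and for degraded parallel Gaussian channels with scalar bands. In both classes, the source's ignorance imposes two costs. The states must share a source input distribution, and the rate must satisfy one further bound, $J_{12}$. This bound measures how fast the signal components that neither relay predicts can deliver information to the two relays decoding in turn. Interactive DF attains it without any link between the relays.

The results do not cover private messages, three or more states with relays, or general discrete channels in which both relays transmit on the same band. In the last case, the two relays may predict correlated features of one source letter. The scheme requires their inputs to be independent given a variable that both know, and whether an optimal code can be characterized without that structure is left open.

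## References

[1] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, 1979.

[2] A. Behboodi and P. Piantanida, "Broadcasting over the relay channel with oblivious cooperative strategy," arXiv:1010.3981.

[3] A. Behboodi and P. Piantanida, "Cooperative strategies for simultaneous and broadcast relay channels," arXiv:1103.5133.

[4] O. Simeone, D. Gündüz and S. Shamai, "Compound relay channel with informed relay and destination," *Proc. Allerton Conf.*, 2009.

[5] U. Pereg and Y. Steinberg, "The arbitrarily varying relay channel," arXiv:1801.01859.

[6] L.-L. Xie and P. R. Kumar, "An achievable rate for the multiple-level relay channel," *IEEE Trans. Inf. Theory*, 2005.

[7] G. Kramer, M. Gastpar and P. Gupta, "Cooperative strategies and capacity theorems for relay networks," *IEEE Trans. Inf. Theory*, 2005.

[8] Y. Liang and G. Kramer, "Rate regions for relay broadcast channels," arXiv:cs/0606074.

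[9] Y. Liang, V. V. Veeravalli and H. V. Poor, "Resource allocation for wireless fading relay channels: Max-min solution," arXiv:0707.0969.

[10] P. Razaghi and W. Yu, "Parity forwarding for multiple-relay networks," arXiv:0711.2712.

[11] S. C. Draper, B. J. Frey and F. R. Kschischang, "Interactive decoding of a broadcast message," *Proc. Allerton Conf.*, 2003.

[12] R. Dabora and S. D. Servetto, "Broadcast channels with cooperating decoders," *IEEE Trans. Inf. Theory*, 2006.

[13] N. Ma and P. Ishwar, "The infinite-message limit of two-terminal interactive source coding," *IEEE Trans. Inf. Theory*, 2013.

[14] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, 1978.

[15] H. Sato, "An outer bound to the capacity region of broadcast channels," *IEEE Trans. Inf. Theory*, 1978.

[16] B. Hajek and M. Pursley, "Evaluation of an achievable rate region for the broadcast channel," *IEEE Trans. Inf. Theory*, 1979.
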